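# A Short Proof of the Bottleneck Bound for Bridged Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridging speeds up a Markov chain sampler by routing some of its moves through auxiliary states. The main theorem of Lin and Fisher (2012) bounds the bottleneck ratio of the resulting joint chain in terms of two collapsed chains. We derive this theorem from two union bounds on one round trip through the bridges. The proof has no case analysis and invokes no outside result. It needs neither reversibility nor the second collapsed chain, and it gives a better bound, which is attained. For reversible chains, a short additional argument gives the optimal constant. We also verify directly the correctness theorem for hierarchical bridging.

## 1 Introduction

Hard constraints can split a combinatorial space into regions between which local updates rarely or never move. Lin and Fisher (2012) address this by adjoining a set $Y$ of *bridging states* to the target space $X$. Their mixing analysis rests on their Theorem 3, which states that a reversible joint chain $\mathbf P_+$ on $X\cup Y$ satisfies

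$$
\frac{\eta}{2}\cdot\frac{\phi}{1+\phi}\;\le\;\Phi_*(\mathbf P_+)\;\le\;\max\{b,f\}. \tag{1}
$$

Here $\Phi_*$ is the bottleneck ratio, $b$ and $f$ are the probabilities of leaving $X$ and $Y$ in one step, and $\eta$ is the stationary probability of changing space. The number $\phi$ is the smaller of the bottleneck ratios of the collapsed chains $X\to Y\to X$ and $Y\to X\to Y$.

Three lines of work bear on such a comparison. (1) *Spectral comparison* relates a walk to its two-step version through eigenvalues (Bauer and Jost, 2013). Passing from bottleneck ratios to eigenvalues and back by Cheeger's inequality costs a square, whereas Eq.(1) is of first order in $\phi$. (2) *Counting exits* shows that $t$ steps carry at most $t$ times the one-step flow out of a set. This union bound is standard (Levin and Peres, 2017, Chapter 7), and Kwok and Lau (2014) study the reverse direction. (3) *Balancing a bipartite cut* uses the fact that the two parts of a set differ in volume by at most the weight of its boundary. See, for example, the proof of Proposition 3.8 in Ruotolo and Vadhan (2025).

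We show that the last two observations, applied to the same round trip, are the whole proof of Eq.(1). The apparent difficulty is that the smaller side of a cut can be different in $X$, in $Y$, and in $X\cup Y$. It disappears if one takes the side that is smaller *in $X$* and bounds its entire mass by the flow, whether or not it is the smaller side elsewhere.

The constructions, Eq.(1), and the theorem in Section 3 are due to Lin and Fisher. Their paper defers its proofs to an appendix that we were unable to consult, so we cannot compare the arguments line by line, and individual steps may coincide. We know of no later proof of Eq.(1). None of their lemmas is assumed here.

## 2 Theory

Section 2.1 fixes the setting and Section 2.2 states the bounds. The proofs are in the appendices. The complete proof of Eq.(1) consists of the setup below and Appendix A.

### 2.1 The Joint Chain

Let $X$ and $Y$ be disjoint finite sets carrying chains $\mathbf P_X,\mathbf P_Y$ with stationary distributions $\mu_X,\mu_Y$. Let $\mathbf Q_B$ and $\mathbf Q_F$ be stochastic matrices from $X$ to $Y$ and from $Y$ to $X$, and let $0<b,f\le1$. The joint chain is

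$$
\mathbf P_+=\begin{bmatrix}(1-b)\mathbf P_X& b\,\mathbf Q_B\\ f\,\mathbf Q_F&(1-f)\mathbf P_Y\end{bmatrix}.
$$

As in the original setting, it is required to have a stationary distribution $\pi=(\alpha\mu_X,\beta\mu_Y)$ with $\alpha+\beta=1$. The two blocks of the equation $\pi\mathbf P_+=\pi$ read

$$
\beta f\,\mu_Y\mathbf Q_F=\alpha b\,\mu_X,\qquad \alpha b\,\mu_X\mathbf Q_B=\beta f\,\mu_Y .
$$

Summing the entries of either gives $\alpha b=\beta f$. With $\eta=\alpha b+\beta f$, we therefore have

$$
\alpha b=\beta f=\eta/2,\qquad \mu_X\mathbf Q_B=\mu_Y,\qquad \mu_Y\mathbf Q_F=\mu_X. \tag{2}
$$

The *collapsed chains* are $\mathbf Q_{BF}=\mathbf Q_B\mathbf Q_F$ and $\mathbf Q_{FB}=\mathbf Q_F\mathbf Q_B$, with stationary distributions $\mu_X$ and $\mu_Y$. For $S\subseteq X\cup Y$, we write $\mu_X(S)$ for $\mu_X(S\cap X)$, and likewise for $\mu_Y$.

### 2.2 Bottleneck Analysis

#### 2.2.1 Flows and the Main Bound

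For a chain $\mathbf P$ with stationary distribution $\mu$, the *flow* and the *bottleneck ratio* are

$$
\mathcal F(A,B)=\sum_{u\in A,\,v\in B}\mu(u)\mathbf P(u,v),\qquad
\Phi_*(\mathbf P)=\min_{0<\mu(S)<1}\frac{\mathcal F(S,S^c)}{\min\{\mu(S),\mu(S^c)\}} .
$$

An empty minimum is $+\infty$. Both $\mathcal F(S,S^c)$ and $\mathcal F(S^c,S)$ equal $\mu(S)-\mathcal F(S,S)$. Hence the ratio of a cut does not depend on which side is called $S$, even without reversibility.

**Theorem 1.** *For every real $\phi$ with $0\le\phi\le\Phi_*(\mathbf Q_{BF})$, the joint chain, reversible or not, satisfies*

$$
\frac{\eta}{2}\cdot\frac{\phi}{1+\beta\phi}\;\le\;\Phi_*(\mathbf P_+)\;\le\;\max\{b,f\}. \tag{3}
$$

Since $\beta\le1$, the choice $\phi=\min\{\Phi_*(\mathbf Q_{BF}),\Phi_*(\mathbf Q_{FB})\}$ gives Eq.(1) at full strength. Since $X$ and $Y$ can be exchanged, Eq.(1) even holds with the maximum in place of this minimum.

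The two terms of the denominator $1+\beta\phi$ correspond to the two steps of the proof. The collapsed chain controls the mass of a set in $X$, and any excess of its mass in $Y$ must leave the set on the way back.

#### 2.2.2 Reversibility

Under the original hypotheses, the denominator can be removed altogether. This refinement is not needed for Eq.(1).

**Theorem 2.** *If $\mathbf P_+$ is reversible with respect to $\pi$, and $\phi=\min\{\Phi_*(\mathbf Q_{BF}),\Phi_*(\mathbf Q_{FB})\}$ is finite, then*

$$
\Phi_*(\mathbf P_+)\ge\frac{\eta}{2}\,\phi. \tag{4}
$$

The extra ingredient is that the two ends of a reversible round trip are independent and identically distributed given its midpoint. This fact is familiar from data augmentation (Liu, Wong and Kong, 1994).

## 3 Hierarchical Bridging

The other original theorem of Lin and Fisher, their Theorem 4, concerns the correctness of a multilevel sampler. It is independent of Section 2, and we include it for completeness.

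Let $\mu$ be a positive distribution on a finite set $X$ of vectors of length $K\ge1$, and let $\mathbf P_X$ preserve $\mu$. Let $Y_k$ consist of the partial vectors obtained by blanking $k$ entries of a member of $X$. Thus $Y_0=X$, and $Y_K$ contains only the all-blank *root*. Write $w(y)$ for the total $\mu$-mass of the completions of $y$.

Take $b_0,\dots,b_{K-1},f_1,\dots,f_K\in(0,1)$ and $f_0=b_K=0$, with $b_k+f_k\le1$. From $y\in Y_k$ the chain moves as follows.

- With probability $b_k$, it blanks a uniformly chosen assigned entry.
- With probability $f_k$, it chooses a blank uniformly and fills it, obtaining the *child* $z$ with probability $w(z)/w(y)$.
- Otherwise it stays put if $k\ge1$, and takes a $\mathbf P_X$ step if $k=0$.

The weights of the children obtained from any one blank sum to $w(y)$, so those of all children sum to $k\,w(y)$. By induction, $w$ agrees with the recursively defined weights of Lin and Fisher up to a constant on each level. The chain above is therefore theirs.

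**Theorem 3** (Lin and Fisher). *This chain is irreducible and aperiodic. Its stationary distribution is*

$$
\pi(y)=\alpha\, r_k\,\frac{w(y)}{\binom Kk}\quad(y\in Y_k),\qquad
r_k=\frac{b_0\cdots b_{k-1}}{f_1\cdots f_k},\qquad
\alpha^{-1}=\sum_{k=0}^K r_k, \tag{5}
$$

*where $r_0=1$.*

Eq.(5) contains their three assertions: (S1) the conditional law on $X$ is $\mu$; (S2) the conditional law on each level is proportional to $w$; (S3) the mass of $X$ is $\alpha$. The weights $w/\binom Kk$ are also the usual ones for up and down walks on a simplicial complex (Kaufman and Oppenheim, 2020).

## 4 Examples

Two examples show that the lower bounds are tight. In both, $\mathbf P_X$ and $\mathbf P_Y$ are identity matrices, and $\mu_X$ and $\mu_Y$ are uniform.

### 4.1 A Directed Cycle

Let $n=2m+1\ge3$ and $b\le f$, so that $\beta\le1/2$. Let $\mathbf Q_B$ and $\mathbf Q_F$ move one step along the cycle

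$$x_1\to y_1\to x_2\to\cdots\to x_n\to y_n\to x_1.$$

Both collapsed chains are rotations of an $n$-cycle, with bottleneck ratio $\phi=1/m$. The arc from $y_1$ to $y_{m+1}$ has mass $(m+\beta)/n\le1/2$ and outgoing flow $\eta/(2n)$. Its ratio is

$$
\frac{\eta}{2(m+\beta)}=\frac\eta2\cdot\frac{\phi}{1+\beta\phi}.
$$

Thus the lower bound in Eq.(3) is attained, and Eq.(4) fails without reversibility.

### 4.2 A Noisy Bit

Let $X$ and $Y$ be copies of $\{0,1\}$, and let $\mathbf Q_B$ and $\mathbf Q_F$ each flip the bit with probability $\varepsilon\in(0,1)$. The joint chain is reversible and $\phi=2\varepsilon(1-\varepsilon)$. The two zeros form a set of mass $1/2$ with outgoing flow $\eta\varepsilon/2$, so

$$
\Phi_*(\mathbf P_+)\le\eta\varepsilon=\frac{\eta\phi}{2(1-\varepsilon)}.
$$

Letting $\varepsilon\to0$ shows that the constant $1/2$ in Eq.(4) is optimal for every $b$ and $f$.

## 5 Conclusion

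The bottleneck bound for bridged chains follows from stationarity and two union bounds. One well-connected collapsed chain suffices. Reversibility is needed only to sharpen the bound to $\eta\phi/2$.

## Appendix A: Proof of Theorem 1

The cut $(X,Y)$ has flow $\alpha b=\beta f$ and sides of mass $\alpha$ and $\beta$. Its ratio is $\max\{b,f\}$, which proves the upper bound.

For the lower bound, take any cut and name its sides so that $\mu_X(S)\le1/2$. Draw a round trip $x\sim\mu_X$, $\;y\sim\mathbf Q_B(x,\cdot)$, $\;x'\sim\mathbf Q_F(y,\cdot)$. By Eq.(2), $y\sim\mu_Y$ and $x'\sim\mu_X$. Put

$$
d=\Pr(x\in S,\ y\notin S)+\Pr(y\in S,\ x'\notin S).
$$

The pair $(x,x')$ is a stationary step of $\mathbf Q_{BF}$, and a trip from $S$ to $S^c$ must exit $S$ on one of its two legs. Hence

$$
\phi\,\mu_X(S)\le\Pr(x\in S,\ x'\notin S)\le d .
$$

If $y\in S$, then either $x'\in S$ or the second leg exits $S$. Hence

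$$
\mu_Y(S)\le\mu_X(S)+d .
$$

Since $\pi(S)=\alpha\mu_X(S)+\beta\mu_Y(S)$, these two bounds give $\phi\,\pi(S)\le(1+\beta\phi)\,d$. By Eq.(2), the moves of $\mathbf P_+$ between $X$ and $Y$ alone carry flow $(\eta/2)\,d$ out of $S$. Therefore

$$
\mathcal F(S,S^c)\;\ge\;\frac\eta2\,d\;\ge\;\frac\eta2\cdot\frac{\phi}{1+\beta\phi}\,\min\{\pi(S),\pi(S^c)\}.\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2

Keep $S$, $(x,y,x')$ and $d$ from Appendix A. It suffices to show that $\phi\min\{\pi(S),\pi(S^c)\}\le d$.

Reversibility and $\alpha b=\beta f$ give $\mu_X(u)\mathbf Q_B(u,v)=\mu_Y(v)\mathbf Q_F(v,u)$ for all $u\in X$ and $v\in Y$. So, given $y$, the states $x$ and $x'$ are independent with the same law. In particular, $d$ is the probability that the cut separates $x$ from $y$, and this description is unchanged when $X$ and $Y$ are exchanged.

Let $e(y)$ be the conditional probability of separation given $y$. Then $\mathbb E e=d$, and Jensen's inequality gives

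$$
\Pr(x\in S,\ x'\notin S)=\mathbb E[e(1-e)]\le d(1-d).
$$

The same holds for a round trip starting in $Y$. Consequently

$$
\phi\,\mu_X(S)\le d(1-d),\qquad \phi\min\{\mu_Y(S),\mu_Y(S^c)\}\le d(1-d). \tag{6}
$$

If $\mu_Y(S)\le1/2$, averaging these inequalities with weights $\alpha$ and $\beta$ gives $\phi\,\pi(S)\le d$, as required.

Suppose instead that $\mu_Y(S)>1/2$. Whenever $x$ and $y$ are not separated, either $x\in S$ or $y\notin S$. Adding the inequalities in Eq.(6) therefore gives

$$
\phi\,(1-d)\le\phi\,\bigl(\mu_X(S)+\mu_Y(S^c)\bigr)\le2d(1-d).
$$

Thus $\phi\le2d$ if $d<1$. This also holds if $d=1$, because a finite bottleneck ratio is at most $1$. Hence $\phi\min\{\pi(S),\pi(S^c)\}\le\phi/2\le d$. $\blacksquare$

## Appendix C: Proof of Theorem 3

Every state communicates with the root, which has holding probability $1-f_K>0$. So the chain is irreducible and aperiodic.

For each fixed set of $k$ blank positions, the weights $w$ sum to $1$. Hence Eq.(5) defines a probability distribution. Let $z\in Y_k$ be a child of $y\in Y_{k+1}$, and write $\mathbf P$ for the transition matrix. Since $r_kb_k=r_{k+1}f_{k+1}$ and $(K-k)\binom Kk=(k+1)\binom K{k+1}$,

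$$
\pi(z)\mathbf P(z,y)=\frac{\alpha\,r_kb_k\,w(z)}{(K-k)\binom Kk}
=\frac{\alpha\,r_{k+1}f_{k+1}\,w(z)}{(k+1)\binom K{k+1}}=\pi(y)\mathbf P(y,z).
$$

The flows between levels thus cancel edge by edge. Within a level, inflow equals outflow at every state, because the move is either a hold or a $\mu$-preserving step of $\mathbf P_X$. Hence $\pi$ is stationary. $\blacksquare$
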